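\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{booktabs,tabularx,enumitem}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\svec}{svec}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\bm\epsilon}
\newcommand{\Om}{\bm\Omega}
\newcommand{\full}{\mathrm{full}}
\newcommand{\WS}{\varepsilon_{\mathrm{WS}}}

\title{A Short Proof of the \(F\)-Type Normal-Reference Calibration for
High-Dimensional Covariance Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

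\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the calibration theorem of \citet{Wang2026a}
for an \(F\)-type test of equality of two high-dimensional covariance
matrices. The theorem bounds the asymptotic size error by the
Welch--Satterthwaite matching error when the means are unknown and the
degrees of freedom are estimated. We reduce its hypotheses to two scalar
moment bounds. One count of shared observations then controls the unknown
means, the denominator and the trace estimates. The size bound follows
from weak convergence of \(p\)-values, without an anti-concentration
inequality, a Berry--Esseen bound or an expansion of random quantiles.
The same argument shows that the largest size error over all nominal
levels is asymptotically equal to the matching error.
\end{abstract}

\section{Introduction}\label{sec:intro}
The Frobenius distance between two sample covariance matrices can be
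computed in any dimension. Its null distribution, however, changes shape
with the covariance spectrum, and this makes a critical value difficult
to justify. We study the question in the following setting.

For \(i=1,2\), let \(\bm X_{i1},\ldots,\bm X_{in_i}\) be independent
copies of a random vector in \(\R^p\) with unknown mean \(\bm\mu_i\) and
covariance matrix \(\bm\Sigma_i\). The two samples are independent, and
\(p\) may depend on their sizes in any way. We work throughout under
\[
 H_0:\ \bm\Sigma_1=\bm\Sigma_2=\bm\Sigma,
\]
which allows the two populations to differ in all other respects.
Boldface indicates vectors and matrices, \(|\cdot|\) is the Euclidean
norm, \(\|\cdot\|_F\) is the Frobenius norm, and \(\|\cdot\|_q\) is the
\(L^q\) norm of a random variable.

\citet{LiChen2012} introduced an unbiased estimator of
\(\|\bm\Sigma_1-\bm\Sigma_2\|_F^2\) and calibrated it by the normal
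distribution. \citet{WangZhuZhang2024} allowed nonnormal limits by
comparing outer products with Gaussian vectors of the same covariance.
Following the mean test of \citet{ZhuWangZhang2024}, \citet{Wang2026a}
put the Li--Chen statistic in ratio form and referred it to an \(F\)
distribution with estimated degrees of freedom. Theorem~1 of that paper,
its main result, shows that the estimates are ratio consistent and that
the size error is at most the moment-matching error plus \(o(1)\).
The subsequent papers of \citet{Wang2026b,Wang2026c} concern mean
vectors, and we know of no other proof of the covariance theorem.

Two parts of the original proof account for most of its length. First,
the estimation errors are treated separately. The unknown means require
a seven-term expansion whose variance involves a third-moment tensor,
and the trace estimates require directional moment bounds for several
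auxiliary vectors. We observe that both errors are averages of
polynomials in inner products of distinct observations. After rescaling,
one eighth-moment bound controls every summand, and it remains to count
the correlated ones. The same count handles the denominator.
Second, the statistic is compared with its reference in Kolmogorov
distance, using the inequality of \citet{CarberyWright2001}, and the
estimated quantile is then analyzed. We compare \(p\)-values instead.
The matching error is the distance of the reference \(p\)-value from
the uniform law. Since the uniform distribution function is Lipschitz,
weak convergence suffices to transfer this distance to the observed
\(p\)-value.

The individual tools are classical, and our contribution is to arrange
them so that the heavier steps become unnecessary. Counting shared
observations goes back to \citet{Hoeffding1948}; see also
\citet[Chapter~5]{Serfling1980}. Like the original proof, ours uses the
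replacement method of \citet{Lindeberg1922}. Gaussian comparisons for
high-dimensional quadratic statistics were obtained by
\citet{XuZhangWu2014}, \citet{WangXu2022} and \citet{HuangEtAl2023},
the last in terms of moments of the kernel. Transforming a statistic by
an estimated distribution function is the prepivoting of
\citet{Beran1988}, and our last step is a variant of the familiar
inequality between the L\'evy and Kolmogorov metrics \citep{GibbsSu2002}.
The proof takes for granted only textbook inequalities and facts about
weak convergence.

Section~\ref{sec:main} defines the test and states the results.
Section~\ref{sec:discussion} compares the two proofs. The appendices
contain the complete argument.

\section{Main results}\label{sec:main}
The statistics and parameters below are those of \citet{Wang2026a}.
We omit the superscript \(o\) from the population and reference
quantities of that paper, and write \(n=\min(n_1,n_2)\).

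\subsection{Test statistic}
For a symmetric matrix, \(\svec\) lists the diagonal entries and
\(\sqrt2\) times the entries above the diagonal, so that
\(\svec(\bm A)^\top\svec(\bm B)=\tr(\bm A\bm B)\). The bilinear product
\(\bm x\circ\bm y=\svec(\bm x\bm y^\top+\bm y\bm x^\top)/2\) satisfies
\begin{equation}\label{eq:product}
 (\bm x\circ\bm y)^\top(\bm x'\circ\bm y')
 =\tfrac12\{(\bm x^\top\bm x')(\bm y^\top\bm y')
           +(\bm x^\top\bm y')(\bm y^\top\bm x')\},
 \qquad |\bm x\circ\bm y|\le|\bm x|\,|\bm y|.
\end{equation}
Define the errors and their quadratic features by
\[
 \eps_{ij}=\bm X_{ij}-\bm\mu_i,\quad
 \bm Z_{ij}=\eps_{ij}\circ\eps_{ij},\quad
 \bm\theta=\svec(\bm\Sigma),\quad
 \bm u_{ij}=\bm Z_{ij}-\bm\theta,\quad
 \Om_i=\Cov(\bm Z_{ij}).
\]
A \emph{pair} is a set of two observations from the same group. For the
pair \(P\) with indices \(j,k\) in group \(i\), put
\(\bm u_P=(\bm u_{ij}+\bm u_{ik})/2\),
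\(\bm m_P=\eps_{ij}\circ\eps_{ik}\), and
\begin{equation}\label{eq:h}
 \bm h_P=\tfrac12(\bm X_{ij}-\bm X_{ik})\circ(\bm X_{ij}-\bm X_{ik})
        =\bm\theta+\bm u_P-\bm m_P.
\end{equation}
The average of \(\bm h_P\) over group \(i\) is \(\svec(\bm S_i)\), where
\(\bm S_i\) is the unbiased sample covariance matrix. Let \(D_i\) be the
average of \(\bm h_P^\top\bm h_{P'}\) over disjoint pairs \(P,P'\) in
that group. The test statistic is \(F_\full=Q_\full/B_\full\), with
\[
 Q_\full=\|\bm S_1-\bm S_2\|_F^2,\qquad
 B_\full=\widehat b_1+\widehat b_2,\qquad
 \widehat b_i=\|\bm S_i\|_F^2-D_i.
\]
The difference
\(U_\full=Q_\full-B_\full=D_1+D_2-2\tr(\bm S_1\bm S_2)\) is the
Li--Chen statistic.

\subsection{Normal-reference approximation}
Let \(\bar{\bm u}_i\) and \(\widehat{\Om}_i\) be the sample mean and
unbiased sample covariance of the \(\bm u_{ij}\). The oracle statistics
are \(Q^o=|\bar{\bm u}_1-\bar{\bm u}_2|^2\),
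\(B^o=\sum_i\tr(\widehat{\Om}_i)/n_i\), and
\begin{equation}\label{eq:Uo}
 U^o=Q^o-B^o
 =\sum_{i=1}^2\frac1{n_i(n_i-1)}\sum_{j\ne k}\bm u_{ij}^\top\bm u_{ik}
  -2\bar{\bm u}_1^\top\bar{\bm u}_2.
\end{equation}
With \(\bm V=\Om_1/n_1+\Om_2/n_2\), \(s_i=\tr(\Om_i^2)\) and
\(c_{12}=\tr(\Om_1\Om_2)\), set
\begin{equation}\label{eq:JR}
 J=\tr(\bm V^2)=\frac{s_1}{n_1^2}+\frac{2c_{12}}{n_1n_2}+\frac{s_2}{n_2^2},
 \qquad R=\sum_{i=1}^2\frac{s_i}{n_i^2(n_i-1)},
\end{equation}
and
\[
 b=\tr(\bm V),\qquad a=\sqrt{2(J+R)},\qquad
 s=s_1+s_2,\qquad \tau=\tr(\Om_1)+\tr(\Om_2).
\]
Let \(\bm\Gamma=\Cov(\bm G\circ\bm G)\), where
\(\bm G\sim N_p(\bm0,\bm\Sigma)\). The hypotheses of
\citet[Theorem~1]{Wang2026a} are as follows.
\begin{enumerate}[label=(C\arabic*)]
\item \(H_0\) holds, \(a,b>0\), \(8\le n\to\infty\), and
\(n_1\asymp n_2\).
\item For a fixed \(K<\infty\),
\(\E(\bm v^\top\bm u_{i1})^4\le K(\bm v^\top\Om_i\bm v)^2\) for all
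\(\bm v\) and \(i=1,2\).
\item \(\tr(\bm\Gamma^2)=O(s)\).
\end{enumerate}
We use (C2) and (C3) only to obtain two scalar bounds.

\begin{lemma}[Moment reduction]\label{lem:moments}
Under \textup{(C1)--(C3)}, for \(i,k\in\{1,2\}\),
\begin{equation}\label{eq:M}
 \E(\eps_{i1}^\top\eps_{k2})^8=O(s^2),\qquad
 \E|\eps_{i1}|^8=O(\tau^2).\tag{M}
\end{equation}
\end{lemma}

Replacing the \(\bm u_{ij}\) by independent \(N(\bm0,\Om_i)\) vectors
turns \(Q^o,B^o,U^o\) into the reference statistics \(Q^*,B^*,U^*\).
By diagonalization, \(Q^*\) is a sum of independent \(\chi_1^2\)
variables weighted by the eigenvalues of \(\bm V\). Likewise, group
\(i\) contributes to \(B^*\) a sum of independent \(\chi^2_{n_i-1}\)
variables weighted by the eigenvalues of \(\Om_i/\{n_i(n_i-1)\}\).
Both statistics are therefore positive almost surely, and
\begin{equation}\label{eq:refmoments}
 \E Q^*=\E B^*=b,\qquad \Var(Q^*)=2J,\qquad \Var(B^*)=2R.
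\end{equation}
Write \(F_{\nu_1,\nu_2}(\cdot)\) for the \(F\) distribution function.
For \(F^*=Q^*/B^*\), the Welch--Satterthwaite degrees of freedom and
matching error are
\[
 d_1=b^2/J,\qquad d_2=b^2/R,\qquad
 \WS=\sup_x|\Pp(F^*\le x)-F_{d_1,d_2}(x)|.
\]
The following weak comparison is the only link we need between the data
and the reference.

\begin{proposition}[Gaussian replacement]\label{prop:gauss}
Under \textup{(C1)} and \eqref{eq:M},
\(\E e^{\mathrm itU^o/a}-\E e^{\mathrm itU^*/a}\to0\) for every fixed
\(t\in\R\).
\end{proposition}

\subsection{Estimation of the approximation parameters}
Independently of the data, choose \(\lfloor n_i/4\rfloor\) disjoint
ordered blocks of four observations in group \(i\). For a block
\((\bm X_1,\ldots,\bm X_4)\), let \(\bm x=(\bm X_1-\bm X_2)/\sqrt2\),
\(\bm y=(\bm X_3-\bm X_4)/\sqrt2\), and
\[
 \bm v=\bm x\circ\bm x-\bm y\circ\bm y,\qquad
 \bm w=\sqrt2\,\bm x\circ\bm y,\qquad
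 \bm K=\bm v\bm v^\top-\bm w\bm w^\top.
\]
Averaging \(\tr(\bm K\bm K')\) over distinct blocks of group \(i\) gives
\(\widetilde s_i\). Averaging it over one block from each group gives
\(\widetilde c_{12}\). These estimates may be averaged further over any
finite collection of partitions chosen independently of the data, which
covers the shifts and permutations used by \citet{Wang2026a}. Their
positive parts, substituted into \eqref{eq:JR}, give \(\widehat J\) and
\(\widehat R\).

\begin{proposition}[Estimation errors]\label{prop:errors}
Under \textup{(C1)} and \eqref{eq:M}, each of
\[
 \frac{U_\full-U^o}{a},\qquad \frac{B_\full}{b}-1,\qquad
 \frac{\widehat J}{J}-1,\qquad \frac{\widehat R}{R}-1
\]
has second moment \(O(n^{-1})\).
\end{proposition}

\subsubsection{The feasible \(F\) test}
The calibration fails if one of \(B_\full,\widehat J,\widehat R\) is
nonpositive, and \(H_0\) is then retained. Otherwise \(F_\full\),
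\(\widehat d_1=B_\full^2/\widehat J\) and
\(\widehat d_2=B_\full^2/\widehat R\) are finite. The test then rejects
at level \(\alpha\) when \(F_\full\) exceeds the \(1-\alpha\) quantile
of \(F_{\widehat d_1,\widehat d_2}\), that is, when
\[
 p_F=1-F_{\widehat d_1,\widehat d_2}(F_\full)<\alpha.
\]
On failure we give \(p_F,F_\full,\widehat d_1,\widehat d_2\) the value
one, so that the rejection event is always \(\{p_F<\alpha\}\).

\begin{theorem}[Calibration of the feasible test]\label{thm:main}
Assume \textup{(C1)--(C3)} or, more generally, \textup{(C1)} and
\eqref{eq:M}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The variables \((U_\full-U^o)/a\), \(B_\full/b-1\) and
\(\widehat d_j/d_j-1\), \(j=1,2\), are \(O_{\rm p}(n^{-1/2})\).
The probability of calibration failure is \(O(n^{-1})\).
\item The null rejection probabilities satisfy
\begin{equation}\label{eq:size}
 \sup_{0<\alpha<1}|\Pp(p_F<\alpha)-\alpha|=\WS+o(1).
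\end{equation}
\item If \(\tr(\bm V^3)/J^{3/2}\to0\), then
\(\Pp(p_F<\alpha)\to\alpha\) for every \(0<\alpha<1\).
\end{enumerate}
\end{theorem}
This contains every assertion of \citet[Theorem~1]{Wang2026a}, where the
size statement is \(|\Pp(p_F<\alpha)-\alpha|\le\WS+o(1)\) for fixed
\(\alpha\). Equation~\eqref{eq:size} shows in addition that no
asymptotically smaller bound holds at all levels simultaneously.
A similar identification of a supremum over levels with a Kolmogorov
distance appears, for the power of a Gaussian mean test, in
\citet[Corollary~3.3]{Wang2026b}.

\begin{remark}
Condition \eqref{eq:M} is strictly weaker than (C2)--(C3). Let
\(p\to\infty\), and let the errors in both groups have independent
coordinates. Take all but the first to be standard normal, and let the
first equal \(\pm\sqrt{\log p}\) with probability \(1/(2\log p)\) each
and zero otherwise. Its square has kurtosis at least
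\((\log p-1)^2/\log p\), so (C2) fails. The off-diagonal features have
variance two, so \(s,\tau\ge p(p-1)\). Both eighth moments in
\eqref{eq:M} are \(O(p^4)\), and hence \eqref{eq:M} holds.
\end{remark}

\section{Concluding remarks}\label{sec:discussion}
The calibration theorem has been derived from a moment lemma, a
replacement step, a counting argument and weak convergence of
\(p\)-values. Table~\ref{tab:compare} shows what each step replaces.

\begin{table}[ht]
\centering\small
\caption{The two proofs. Numbers in the middle column refer to
\citet{Wang2026a}.}\label{tab:compare}
\begin{tabularx}{\textwidth}{@{}lXX@{}}
\toprule
Step & Original proof & Present proof\\
\midrule
Unknown means & Seven-term expansion with exact variances
(Proposition~D.1) & Count of shared observations\\
Denominator & Transfer from \(B^o\) through that expansion
(Corollary~D.1) & The same count\\
Traces & Directional moment bounds for errors and blocks
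(Proposition~3) & The same count\\
Reference & Replacement, smoothing and Carbery--Wright
(Theorems~A.1, A.2, Lemma~A.1) & Replacement in a characteristic
function\\
Critical value & Quantile expansions and bracketing
(Lemma~A.3, Theorem~A.3) & Weak limits of \(p\)-values\\
Diffuse spectrum & Two Berry--Esseen bounds (Proposition~A.3)
& Lyapunov's theorem\\
\bottomrule
\end{tabularx}
\end{table}

The longer route also yields an exact formula for \(\Var(U_\full)\) and
a Kolmogorov rate for the oracle statistic. Neither is part of the
calibration theorem, and we do not recover them. Nor do we revisit the
power results of \citet{Wang2026a}. Since the test is unchanged, its
finite-sample behavior is described by the simulations reported there.

\appendix
\numberwithin{equation}{section}

\section{Moment bounds and Gaussian comparison}
All hypotheses and conclusions are unchanged when every observation is
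multiplied by the same positive constant. Since \(a>0\) implies \(s>0\),
\emph{we assume in all three appendices that \(s=1\)}. Then
\(0\le c_{12}\le1\), and (C1) gives
\begin{equation}\label{eq:orders}
 \tau\ge1,\qquad b\asymp\tau/n,\qquad a\asymp n^{-1},\qquad
 J\asymp n^{-2},\qquad R\asymp n^{-3}.
\end{equation}
We also record that centering is harmless. If \(\bm Y,\bm Y'\) are
independent and \(\xi=\bm Y^\top\bm Y'\), then
\begin{equation}\label{eq:center}
 \|(\bm Y-\E\bm Y)^\top(\bm Y'-\E\bm Y')\|_q
 =\|\xi-\E(\xi\mid\bm Y)-\E(\xi\mid\bm Y')+\E\xi\|_q\le4\|\xi\|_q,
 \quad q\ge1.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:moments}}
In an eigenbasis of \(\bm\Sigma\), with eigenvalues \(\sigma_j\), the
coordinates of \(\bm G\circ\bm G\) are uncorrelated with variances
\(2\sigma_j\sigma_k\), \(j\le k\). Thus
\(\tr(\bm\Gamma^2)\ge2|\bm\theta|^4\), and (C3) gives
\(|\bm\theta|=O(1)\). The matrices
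\(\bm M_i=\Om_i+\bm\theta\bm\theta^\top\) therefore satisfy
\(\|\bm M_i\|_F=O(1)\) and \(\tr(\bm M_i)=O(\tau)\).

With \(\kappa=1+K^{1/4}\), condition (C2) gives
\(\|\bm v^\top\bm Z_{ij}\|_4\le\kappa(\bm v^\top\bm M_i\bm v)^{1/2}\).
Writing a positive semidefinite matrix as
\(\bm A=\sum_r\bm v_r\bm v_r^\top\), we obtain
\[
 \|\bm Z_{ij}^\top\bm A\bm Z_{ij}\|_2
 \le\sum_r\|\bm v_r^\top\bm Z_{ij}\|_4^2\le\kappa^2\tr(\bm A\bm M_i).
\]
Since \(|\bm Z_{ij}|^2=|\eps_{ij}|^4\), the choice \(\bm A=\bm I\)
proves the second bound in \eqref{eq:M}. For the first, condition on
\(\bm Z_{k2}\), as \citet{Wang2026a} does for centered features:
\[
 \E(\eps_{i1}^\top\eps_{k2})^8=\E(\bm Z_{i1}^\top\bm Z_{k2})^4
 \le\kappa^4\E(\bm Z_{k2}^\top\bm M_i\bm Z_{k2})^2
 \le\kappa^8\{\tr(\bm M_i\bm M_k)\}^2=O(1).
\]

\subsection{Proof of Proposition~\ref{prop:gauss}}
List the \(\bm u_{ij}\) as \(\bm y_1,\ldots,\bm y_{n_1+n_2}\).
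By \eqref{eq:Uo} and \eqref{eq:orders},
\(U^o/a=\sum_{\ell<r}\gamma_{\ell r}\bm y_\ell^\top\bm y_r\) with
symmetric coefficients \(\gamma_{\ell r}=O(n^{-1})\). Replace the
vectors one at a time by their independent Gaussian counterparts.
Initially \(\E(\bm y_\ell^\top\bm y_r)^4=O(1)\) for \(\ell\ne r\), by
\eqref{eq:M} and \eqref{eq:center}. This remains true at every stage.
Indeed, for fixed \(\bm x\), the Gaussian counterpart \(\bm y^*\) of
\(\bm y\) satisfies
\(\E(\bm x^\top\bm y^*)^4=3\{\E(\bm x^\top\bm y)^2\}^2
\le3\E(\bm x^\top\bm y)^4\), so replacing both factors costs at most a
factor of nine.

At step \(\ell\), the statistic is the sum of a term free of
\(\bm y_\ell\) and
\(W=\sum_{r\ne\ell}\gamma_{\ell r}\bm y_\ell^\top\bm y_r\).
In the expansion of \(\E W^4\), a term vanishes if some index \(r\)
occurs exactly once. There remain \(O(n^2)\) terms, each \(O(n^{-4})\)
by H\"older's inequality. Hence \(\E|W|^3=O(n^{-3/2})\), both before
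and after the replacement. Given the other vectors, the first two
moments of \(W\) are unchanged by it. Since
\(|e^{\mathrm ix}-1-\mathrm ix+x^2/2|\le|x|^3/6\), the step changes
the characteristic function by \(O(|t|^3n^{-3/2})\). There are \(O(n)\)
steps, and the assertion follows.

\section{Unknown means and trace estimation}
Expanding a variance and applying Cauchy--Schwarz gives the following
\emph{counting rule}.
\begin{quote}
If every summand of an average has second moment at most \(\sigma^2\)
and is correlated with at most a fraction \(\pi\) of the summands,
itself included, then the average has variance at most \(\pi\sigma^2\).
\end{quote}
In the averages over \((P,P')\) below, each summand involves at most
four observations, and the index set is invariant under permutations
within groups. The fraction of summands involving \(k\) specified
observations is therefore \(O(n^{-k})\).

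Call \(\eps^\top\eps'\) a \emph{cross product} if \(\eps\) and \(\eps'\)
are the errors of distinct observations. By \eqref{eq:M} and H\"older's
inequality, any fixed polynomial of degree at most four in cross
products has second moment \(O(1)\).

\subsection{Proof of Proposition~\ref{prop:errors}}
\paragraph{Unknown means.}
Let \(\A_{ik}f\) be the average of \(f(P,P')\) over disjoint pairs
\(P\) from group \(i\) and \(P'\) from group \(k\), and put
\(\A=\A_{11}+\A_{22}-2\A_{12}\). By definition and by \eqref{eq:Uo},
\[
 U_\full=\A(\bm h_P^\top\bm h_{P'}),\qquad
 U^o=\A(\bm u_P^\top\bm u_{P'}).
\]
In each average, \(P\) and \(P'\) are marginally uniform in their
groups, so \(\A\) annihilates every function of the form
\(\phi(P)+\phi(P')\). Since \(\bm\theta\) is common to both groups, we
may replace \(\bm h_P\) by
\(\bm g_P=\bm h_P-\bm\theta=\bm u_P-\bm m_P\). Thus
\[
 U_\full-U^o=\A\rho,\qquad
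 \rho(P,P')=\bm g_P^\top\bm g_{P'}-\bm u_P^\top\bm u_{P'}.
\]
Before their factors are centered by \(\bm\theta\), both inner products
in \(\rho\) are quadratic in cross products, by \eqref{eq:product}.
Hence \(\E\rho^2=O(1)\), by \eqref{eq:center}.

We claim that \(\rho\) has conditional mean zero given any set of at
most two observations. The two pairs remain independent under this
conditioning. If the set is \(P\), then \(\bm g_{P'}\) and
\(\bm u_{P'}\) have conditional mean zero, and the case of \(P'\) is
symmetric. Otherwise the set contains at most one observation from each
pair. Then \(\bm m_P\) and \(\bm m_{P'}\) have conditional mean zero,
so the two inner products in \(\rho\) have the same conditional mean.
This proves the claim.

Two summands are conditionally independent given their common
observations. By the claim, they have mean zero and are uncorrelated
unless they share at least three observations. The counting rule,
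applied to each \(\A_{ik}\rho\), gives
\(\E(U_\full-U^o)^2=O(n^{-3})=O(a^2/n)\).

\paragraph{The denominator.}
The average of \(\bm h_P^\top\bm h_{P'}\) over all \(P,P'\) in group
\(i\) is \(\|\bm S_i\|_F^2\). The pairs intersect in a fraction
\(\pi_i\le4/n_i\) of these terms. If \(D_i'\) is the average of the
intersecting terms, then
\[
 \widehat b_i=\pi_i(D_i'-D_i).
\]
Every summand has second moment at most
\(\E|\bm h_P|^4\le16\,\E|\eps_{i1}|^8=O(\tau^2)\), and summands with no
common observation are independent. The counting rule, applied to
\(D_i\) and \(D_i'\), gives
\(\Var(\widehat b_i)=O(\tau^2/n^3)=O(b^2/n)\).

For the mean, note that \(\E D_i=|\bm\theta|^2\). The vectors
\(\bm u_{ij}\) and \(\bm m_P\) are centered and pairwise uncorrelated,
because \(\bm m_P\) integrates to zero in either of its two
observations. Averaging \eqref{eq:h} therefore gives
\[
 \E\widehat b_i=\E|\svec(\bm S_i)-\bm\theta|^2
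 =\frac{\tr(\Om_i)}{n_i}+\binom{n_i}2^{-1}\E|\bm m_P|^2.
\]
Here \(\E|\bm m_P|^2\le(\E|\eps_{i1}|^2)^2=O(\tau)\). Thus
\(\E B_\full=b+O(b/n)\), and \(\E(B_\full/b-1)^2=O(n^{-1})\).

\paragraph{The traces.}
For a block in group \(i\), the vector \(\bm v\) is the difference of
two independent copies of \(\bm h_P\). By \eqref{eq:h},
\(\E\bm v\bm v^\top=\Om_i+2\Cov(\bm m_P)\). The second moments of a
bilinear function of two independent centered vectors depend only on
their covariance matrices, so \(\E\bm w\bm w^\top=2\Cov(\bm m_P)\).
Hence \(\E\bm K=\Om_i\), and \(\widetilde s_i,\widetilde c_{12}\) are
unbiased.

For distinct blocks, \eqref{eq:product} shows that
\[
 \tr(\bm K\bm K')=(\bm v^\top\bm v')^2-(\bm v^\top\bm w')^2
                 -(\bm w^\top\bm v')^2+(\bm w^\top\bm w')^2
\]
is a fixed quartic polynomial in the sixteen cross products between the
blocks, so its second moment is \(O(1)\). Each summand shares a block
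with a fraction \(O(n^{-1})\) of the summands. By the counting rule, the
three estimates have mean squared error \(O(n^{-1})\). This bound
survives averaging over partitions, by convexity. It also survives
taking positive parts, since the targets are nonnegative.
Now \eqref{eq:JR} gives \(\|\widehat J-J\|_2=O(n^{-5/2})\) and
\(\|\widehat R-R\|_2=O(n^{-7/2})\), and \eqref{eq:orders} completes the
proof.

\section{Reference calibration}
Two standard facts are used below. P\'olya's theorem states that
distribution functions converging weakly to a continuous distribution
function converge uniformly. The L\'evy distance between distribution
functions \(G\) and \(G^*\), which is the infimum of all \(\eta>0\) such
that
\begin{equation}\label{eq:levy}
 G^*(x-\eta)-\eta\le G(x)\le G^*(x+\eta)+\eta\quad\text{for all }x,
\end{equation}
is a metric for weak convergence.

\subsection{Proof of Theorem~\ref{thm:main}}
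By Lemma~\ref{lem:moments}, we may assume (C1) and \eqref{eq:M}.
Part~(i) follows from Proposition~\ref{prop:errors} and Chebyshev's
inequality. For the remaining parts, we compare \(p_F\) with the
reference \(p\)-value \(p^*=1-F_{d_1,d_2}(F^*)\).

\paragraph{A common weak limit.}
The variables \(U^*/a\) are tight by \eqref{eq:refmoments}, and
\(d_1\ge1\). Every subsequence therefore has a further subsequence along
which \(U^*/a\Rightarrow\zeta\) for some random variable \(\zeta\), and
\(d_1\to\delta\in[1,\infty]\). We work along such a subsequence.
Proposition~\ref{prop:gauss} and the continuity theorem for
characteristic functions give \(U^o/a\Rightarrow\zeta\).
By \eqref{eq:orders}, \(R/a^2\to0\) and \(a=O(b)\), so
\((B^*-b)/a\to_{\rm p}0\) and \(B^*/b\to_{\rm p}1\).
Part~(i) and Slutsky's theorem now give
\begin{equation}\label{eq:common}
 \frac ba(F_\full-1)=\frac{U_\full/a}{B_\full/b}\Rightarrow\zeta,
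 \qquad
 \frac ba(F^*-1)=\frac{U^*/a}{B^*/b}\Rightarrow\zeta.
\end{equation}

Let \(H\) be the distribution function of
\((\chi^2_\delta-\delta)/\sqrt{2\delta}\), taken to be standard normal
if \(\delta=\infty\). It is continuous in either case. Consider any
deterministic \(\nu_j\) with \(\nu_j/d_j\to1\), and independent
\(Y_j\sim\chi^2_{\nu_j}/\nu_j\), \(j=1,2\). Since
\((b/a)^2\sim\nu_1/2\), we have \((b/a)(Y_1-1)\Rightarrow H\).
The centered variable \((b/a)(Y_2-1)\) has variance asymptotic to
\(2R/a^2\to0\), and in particular \(Y_2\to_{\rm p}1\).
Hence \((b/a)(Y_1/Y_2-1)\Rightarrow H\), and P\'olya's theorem gives
\[
 \sup_x|F_{\nu_1,\nu_2}(1+ax/b)-H(x)|\longrightarrow0.
\]
As the sequences \(\nu_j\) were arbitrary, this convergence is uniform
over the set \(\max_j|\nu_j/d_j-1|\le n^{-1/4}\). That set contains
\((d_1,d_2)\), and by part~(i) it contains
\((\widehat d_1,\widehat d_2)\) with probability tending to one.
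Together with \eqref{eq:common} and the continuity of \(H\), this proves
\begin{equation}\label{eq:plimit}
 p_F\Rightarrow1-H(\zeta),\qquad p^*\Rightarrow1-H(\zeta).
\end{equation}

\paragraph{The size error.}
Let \(G,G^*\) be the distribution functions of \(p_F,p^*\), and let
\(\Lambda\) be that of the uniform law on \([0,1]\). By taking one-sided
limits, the left side of \eqref{eq:size} equals
\(\sup_x|G(x)-\Lambda(x)|\). Since \(F_{d_1,d_2}\) is an increasing
bijection from \((0,\infty)\) to \((0,1)\), we likewise have
\(\WS=\sup_x|G^*(x)-\Lambda(x)|\).

Every subsequence has a further one satisfying \eqref{eq:plimit}, so the
L\'evy distance between \(G\) and \(G^*\) tends to zero along the whole
sequence. Thus \eqref{eq:levy} holds with some \(\eta=o(1)\).
Because \(\Lambda\) is \(1\)-Lipschitz, \eqref{eq:levy} implies
\[
 \sup_x|G(x)-\Lambda(x)|\le\sup_x|G^*(x)-\Lambda(x)|+2\eta.
\]
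The same inequality holds with \(G\) and \(G^*\) interchanged, which
proves (ii).

\paragraph{A diffuse spectrum.}
Suppose that \(\tr(\bm V^3)/J^{3/2}\to0\). Up to a constant, this is the
third-moment Lyapunov ratio of the chi-square mixture \(Q^*\), so
\((Q^*-b)/\sqrt{2J}\Rightarrow N(0,1)\). Since \(a^2\sim2J\) and
\((B^*-b)/a\to_{\rm p}0\), every limit \(\zeta\) above is standard
normal. The Cauchy--Schwarz inequality \(J^2\le b\tr(\bm V^3)\) gives
\(d_1^{-1/2}\le\tr(\bm V^3)/J^{3/2}\to0\), so \(H\) is standard normal
as well. Every limit in \eqref{eq:plimit} is therefore uniform on
\([0,1]\), which proves (iii).\qed

\end{document}
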